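\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wt}{\widetilde}

\title{Sharp residual bounds for several approximate generalized singular values of a large matrix pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Jia bounded the error of one approximate generalized singular value of a regular matrix pair $(A,B)$ by its residual norm. We prove sharp bounds for any number of approximations delivered by one standard extraction, without any assumption on gaps. Let $\rho$ be the 2-norm or the Frobenius norm of the residual matrix in the $(A^TA+B^TB)^{-1}$ inner product. The approximations $(\tilde\alpha_i,\tilde\beta_i)$ can be matched one-to-one with generalized singular values, trivial ones included, so that the diagonal matrix $\Delta$ of angular errors satisfies $\Delta\preceq\frac{\pi}{4}I$ and $\|\sin2\Delta\|\le2\rho/\sqrt3$ in the same norm. This constant is optimal. If $\rho<\sqrt3\,\omega$ with $\omega=\min_i\tilde\alpha_i\tilde\beta_i$, the worst case of $\|\sin\Delta\|$ for the best matching is exactly $\rho\,(2+(4-\rho^2/\omega^2)^{1/2})^{-1/2}$. This is smaller than the bound from the classical chordal perturbation theory by a factor between $\sqrt3$ and $2$. For the 2-norm, we also determine all the families of intervals that the approximations and the residual bound can certify.
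\end{abstract}

\noindent\textbf{Key words.} Generalized singular value decomposition, standard extraction, residual bound, chordal metric, clustered generalized singular values

\noindent\textbf{AMS subject classifications.} 65F15, 15A18, 15A42

\section{Introduction}\label{sec:intro}

The generalized singular value decomposition (GSVD) goes back to Van Loan \cite{VL} and to Paige and Saunders \cite{PS}. For large matrices only a few of its components can be computed, and their accuracy has to be judged from residuals.

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$ form a regular pair, that is, let $A^TA+B^TB$ be nonsingular. The GSVD provides a nonsingular matrix $X$ with
\begin{equation}\label{gsvd}
X^TA^TAX=\Lambda=\diag\{\alpha_1^2,\dots,\alpha_n^2\},\qquad X^TB^TBX=I-\Lambda .
\end{equation}
Write $\alpha_j=\sin\varphi_j$, $\beta_j=\cos\varphi_j$ and $\lambda_j=\alpha_j^2$, where $0\le\varphi_j\le\pi/2$. The generalized singular values are $\sigma_j=\tan\varphi_j$. They are counted with multiplicity and include the trivial values $0$ and $\infty$.

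The standard extraction computes the GSVD of $(A,B)$ restricted to a searching subspace on which $A$ and $B$ are injective. Any $\ell$ of the resulting components $(\tilde\alpha_i,\tilde\beta_i,\tilde u_i,\tilde v_i,\tilde x_i)$ satisfy
\begin{equation}\label{ritz}
A\wt X=\wt U\wt C,\quad B\wt X=\wt V\wt S,\quad \wt U^T\wt U=\wt V^T\wt V=\wt C^2+\wt S^2=I_\ell ,
\end{equation}
where $\wt C=\diag\{\tilde\alpha_i\}$ and $\wt S=\diag\{\tilde\beta_i\}$ are positive definite. This is our only assumption on the approximations. In exact arithmetic it holds for the extraction step of the cross-product free Jacobi--Davidson (CPF-JDGSVD) method \cite{HJ}, the generalized Davidson method \cite{ZH} and the joint bidiagonalization method \cite{FJ,Zha}. The approximate generalized singular values are $\theta_i=\tilde\alpha_i/\tilde\beta_i=\tan\tilde\varphi_i$, and we put
\begin{equation}\label{res}
R=[r_1,\dots,r_\ell]=A^T\wt U\wt S-B^T\wt V\wt C,\qquad E=X^TR .
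\end{equation}
Thus $E^TE=R^T(A^TA+B^TB)^{-1}R$.

Huang and Jia \cite[Theorem 2.3]{HJ} treat a single approximation. Define
\[
\eta(\theta,\sigma)=\frac{|\sigma^2-\theta^2|}{(1+\sigma^2)\theta},\qquad \eta(\theta,\infty)=\frac1\theta .
\]
Their theorem states that the minimum of $\eta(\theta,\sigma)$ over $0$, $\infty$ and the nontrivial $\sigma_j$ satisfies
\begin{equation}\label{hj}
\min_\sigma\eta(\theta,\sigma)\le\frac{\|X\|^2\|r\|}{\|\tilde x\|},
\end{equation}
and its three cases specify where the minimum is taken. Applied to $\ell$ clustered approximations in turn, \eqref{hj} does not exclude that they all approximate one simple generalized singular value. Nor does it say which error is actually possible for a given residual.

Several related results are known. For one approximation, the right-hand side of \eqref{hj} can be reduced to $\|X^Tr\|$ by the usual theory of definite pencils; see \cite[Chapter 15]{Par} and \cite[Section 6]{ZH}. For symmetric matrices, Kahan \cite{Kah} matches several approximations with distinct eigenvalues. The intervals of Temple, Kato and Lehmann \cite{Bea,Kato,Leh} are optimal for the information that they use, which for several approximations is the whole Gram matrix of the residuals. The a priori GSVD bounds of Jia and Zhang \cite{JZ} and of Fang and Jia \cite{FJ} involve the unknown distance of the exact vectors from the subspace. The quadratic singular value bounds of Haas and Nakatsukasa \cite{HN} require gaps.

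The best gap-free bound for several GSVD components that we know of combines a backward error with the chordal perturbation theory of Sun \cite{Sun}, Paige \cite{Pai} and Li \cite{Li}. Let $W=\left[\begin{smallmatrix}\wt U\wt S\\-\wt V\wt C\end{smallmatrix}\right]$ and $\|E\|<1$. The approximations are exact for the pair $(I-WW^T)\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, and the nonzero sines of the angles between its range and that of $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$ are the nonzero singular values of $E$. This leads to
\begin{equation}\label{classical}
\|\sin\Delta\|_*\le\|E\|_* ,
\end{equation}
where $\Delta$ is the diagonal matrix of the errors in the angles $\tilde\varphi_i$.

In this paper we replace \eqref{hj} and \eqref{classical} by optimal bounds, valid for every $\ell$, in the 2-norm and the Frobenius norm. With $\omega=\min_i\tilde\alpha_i\tilde\beta_i$, we find the exact worst case of $\|\sin\Delta\|_*$ whenever $\|E\|_*<\sqrt3\,\omega$. It lies between $\|E\|_*/2$ and $\|E\|_*/\sqrt3$. For unrestricted residuals, we prove a $\sin2\Delta$ bound with the optimal constant $2/\sqrt3$.

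The 2-norm proof combines the classical quadratic polynomial argument of Temple and Lehmann with Hall's theorem. The Frobenius norm proof uses doubly substochastic matrices, an idea of Hoffman and Wielandt \cite{HW}. Its new ingredient is a family of such matrices, built jointly from the right vectors and both sets of left vectors, that represents each residual norm exactly.

Section~\ref{sec:main} derives identities for the residual and states the main theorem. Sections~\ref{sec:two} and~\ref{sec:fro} prove it for the two norms and give refinements. Section~\ref{sec:sharp} establishes sharpness, and Section~\ref{sec:con} concludes.

We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_*$ for either the 2-norm or the Frobenius norm. A \emph{matching} is an injective map $\pi:\{1,\dots,\ell\}\to\{1,\dots,n\}$. For a given matching, we put
\[
\delta_i=|\varphi_{\pi(i)}-\tilde\varphi_i|,\qquad \Delta=\diag\{\delta_1,\dots,\delta_\ell\},
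\]
so that $\sin\delta_i$ is the chordal distance between $\theta_i$ and $\sigma_{\pi(i)}$.

\section{The standard extraction and the main result}\label{sec:main}

\subsection{Identities for the residual}

Put $\tilde\lambda_i=\tilde\alpha_i^2$, $\omega_i=\tilde\alpha_i\tilde\beta_i$, $\wt\Lambda=\diag\{\tilde\lambda_i\}$ and $\Omega=\diag\{\omega_i\}$. The coordinates of the approximate right and left vectors with respect to the exact ones are
\[
Z=X^{-1}\wt X,\qquad P=\Lambda^{1/2}Z\wt C^{-1},\qquad Q=(I-\Lambda)^{1/2}Z\wt S^{-1}.
\]
We denote the entries of $Z,P,Q,E$ by $z_{ji},p_{ji},q_{ji},e_{ji}$.

\begin{lemma}\label{lem:id}
The matrices $Z$, $P$ and $Q$ have orthonormal columns, and
\begin{equation}\label{sylv}
\Lambda Z-Z\wt\Lambda=E\Omega,\qquad Z^TE=0,\qquad \|E\|\le1 .
\end{equation}
Moreover, for all $i$ and $j$,
\begin{align}
&|e_{ji}|=|z_{ji}|\,\eta(\theta_i,\sigma_j),\qquad \eta(\theta_i,\sigma_j)=|\lambda_j-\tilde\lambda_i|/\omega_i,\label{eta}\\
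&p_{ji}\pm q_{ji}=z_{ji}\sin(\varphi_j\pm\tilde\varphi_i)/\omega_i,\label{pq}\\
&e_{ji}=(p_{ji}+q_{ji})\sin(\varphi_j-\tilde\varphi_i)=(p_{ji}-q_{ji})\sin(\varphi_j+\tilde\varphi_i),\label{epq}\\
&\alpha_j^2p_{ji}^2+\beta_j^2q_{ji}^2=z_{ji}^2+e_{ji}^2 .\label{pyth}
\end{align}
\end{lemma}

\begin{proof}
Relations \eqref{gsvd} and \eqref{ritz} give $Z^T\Lambda Z=\wt C^2$ and $Z^T(I-\Lambda)Z=\wt S^2$. Hence $Z^TZ=P^TP=Q^TQ=I$. Next, $R\Omega=A^TA\wt X\wt S^2-B^TB\wt X\wt C^2$, so that
\[
E\Omega=\Lambda Z(I-\wt\Lambda)-(I-\Lambda)Z\wt\Lambda=\Lambda Z-Z\wt\Lambda .
\]
Premultiplication by $Z^T$ shows that $Z^TE=0$. We also have $E=\left[\begin{smallmatrix}AX\\BX\end{smallmatrix}\right]^TW$, where $\left[\begin{smallmatrix}AX\\BX\end{smallmatrix}\right]$ and $W$ have orthonormal columns. Thus $\|E\|\le1$.

Entrywise, \eqref{sylv} reads $e_{ji}=z_{ji}(\lambda_j-\tilde\lambda_i)/\omega_i$. Substituting $\lambda_j=\sigma_j^2/(1+\sigma_j^2)$, $\tilde\lambda_i=\theta_i^2/(1+\theta_i^2)$ and $\omega_i=\theta_i/(1+\theta_i^2)$ yields \eqref{eta}. Relation \eqref{pq} is the addition formula for the sine. Relation \eqref{epq} then follows from $\lambda_j-\tilde\lambda_i=\sin(\varphi_j+\tilde\varphi_i)\sin(\varphi_j-\tilde\varphi_i)$. Finally, \eqref{pyth} is $z_{ji}^2$ times the identity
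\[
\frac{\lambda_j^2}{\tilde\lambda_i}+\frac{(1-\lambda_j)^2}{1-\tilde\lambda_i}=1+\frac{(\lambda_j-\tilde\lambda_i)^2}{\omega_i^2}. \qedhere
\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let \eqref{ritz} hold, let $\omega=\min_i\omega_i$, and let $\rho\ge\|E\|_*$; for instance, $\rho=\|X\|\|R\|_*$. Each of the following statements holds for some matching, which may depend on the statement and on the norm.
\begin{enumerate}
\item[(i)] $\big\|\diag\{\eta(\theta_i,\sigma_{\pi(i)})\}\big\|_*\le\rho$.
\item[(ii)] If $\rho<\sqrt3\,\omega$, then
\begin{equation}\label{exact}
\|\sin\Delta\|_*\le\frac{\rho}{\sqrt{2+\sqrt{4-\rho^2/\omega^2}}}.
\end{equation}
\item[(iii)] All $\delta_i\le\pi/4$, and
\begin{equation}\label{sin2}
\|\sin2\Delta\|_*\le\frac2{\sqrt3}\,\rho .
\end{equation}
\end{enumerate}
\end{theorem}

For $\ell=1$, part (i) implies \eqref{hj}, because $\|\tilde x\|=\|XZ\|\le\|X\|$. The factor $\|X\|/\|\tilde x\|$ that disappears can be as large as the condition number of $\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$. Parts (ii) and (iii) are the principal results. Bound \eqref{exact} improves \eqref{classical} by a factor between $\sqrt3$ and $2$, and Theorem~\ref{thm:sharp} shows that it is attained. Bound \eqref{sin2} is uniform in the $\theta_i$, however small or large they are.

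The theorem concerns components from one extraction. If components are locked one at a time by deflation, as in \cite{HJ}, their left vectors are only approximately orthonormal. It should then be applied after one more extraction on the span of the locked right vectors, with the residuals recomputed.

\section{Bounds in the 2-norm}\label{sec:two}

Throughout this section, $d_1,\dots,d_\ell\ge0$ are numbers with
\begin{equation}\label{d}
E^TE\preceq\diag\{d_1^2,\dots,d_\ell^2\}.
\end{equation}
One may take $d_i=\|E\|$ for all $i$. For residuals of very different sizes, one may take $d_i=\sqrt\ell\,\|X\|\|r_i\|$.

\subsection{Inclusion intervals}

We use Hall's theorem \cite{Hall}: finitely many finite sets have distinct representatives if the union of any $k$ of them has at least $k$ elements. For intervals it takes the following form.

\begin{lemma}\label{lem:hall}
Let $J_1,\dots,J_\ell\subset[0,1]$ be nonempty closed intervals. Suppose that
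\[
\#\{i:J_i\subset[a,b]\}\le\#\{j:\lambda_j\in[a,b]\}\quad\text{for every }[a,b]\subset[0,1].
\]
Then there is a matching with $\lambda_{\pi(i)}\in J_i$ for all $i$.
\end{lemma}

\begin{proof}
The union of any $k$ of the $J_i$ consists of disjoint closed intervals. Applying the hypothesis to each of them and adding shows that the union contains $\lambda_j$ for at least $k$ indices $j$.
\end{proof}

We call $[a,b]\subset[0,1]$ \emph{admissible for $i$} if it contains $\tilde\lambda_i$ and
\begin{equation}\label{adm}
a=0,\quad\text{or}\quad b=1,\quad\text{or}\quad(\tilde\lambda_i-a)(b-\tilde\lambda_i)\ge d_i^2\omega_i^2 .
\end{equation}
Let $N(a,b)$ be the number of indices for which $[a,b]$ is admissible.

\begin{theorem}\label{thm:count}
Assume \eqref{ritz} and \eqref{d}. Every interval $[a,b]\subset[0,1]$ contains at least $N(a,b)$ of the $\lambda_j$. Consequently, if $J_i$ is admissible for $i$ for each $i=1,\dots,\ell$, then there is a matching with $\lambda_{\pi(i)}\in J_i$ for all $i$.
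\end{theorem}

\begin{proof}
Let $y\in\mathbb R^\ell$ be supported on the indices for which $[a,b]$ is admissible. The vectors $Zy$ form a subspace of dimension $N(a,b)$.

If $a=0$, then $(Zy)^T(\Lambda-bI)Zy=\sum_i(\tilde\lambda_i-b)y_i^2\le0$. Hence at least $N(a,b)$ of the $\lambda_j$ lie in $[0,b]$. The case $b=1$ is analogous. If $a>0$ and $b<1$, then \eqref{sylv} gives
\[
Z^T(\Lambda-aI)(\Lambda-bI)Z=(\wt\Lambda-aI)(\wt\Lambda-bI)+\Omega E^TE\Omega .
\]
By \eqref{d} and \eqref{adm}, the quadratic form of the right-hand side is nonpositive at $y$. Therefore $(\Lambda-aI)(\Lambda-bI)$ has at least $N(a,b)$ nonpositive eigenvalues, which proves the first assertion.

An interval that contains an admissible interval for $i$ is itself admissible for $i$. Hence $\#\{i:J_i\subset[a,b]\}\le N(a,b)$, and Lemma~\ref{lem:hall} applies.
\end{proof}

\subsection{Explicit error bounds}

Different admissible intervals give different error measures, and they can be mixed freely.

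\begin{theorem}\label{thm:two}
Assume \eqref{ritz} and \eqref{d}. For each $i$, select one of the following statements whose hypothesis is met. Then there is one matching for which all the selected statements hold.
\begin{enumerate}
\item[(a)] $\eta(\theta_i,\sigma_{\pi(i)})\le d_i$.
\item[(b)] If $d_i<1$, then $\sigma=\sigma_{\pi(i)}$ is nontrivial and
\[
\frac{|\sigma^2-\theta_i^2|}{(1+\theta_i^2)\sigma}\le\frac{d_i}{\sqrt{1-d_i^2}}.
\]
\item[(c)] If $d_i<\sqrt3\,\omega_i$, then $\sin^2\delta_i\le d_i^2\big/\big(2+\sqrt{4-d_i^2/\omega_i^2}\big)$.
\item[(d)] If $d_i\le1$, then $\delta_i\le\pi/4$ and $\cos2\delta_i\ge\sqrt{1-d_i^2}\,\cos\delta_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:count}, it suffices to show that each statement holds whenever $\lambda_{\pi(i)}$ lies in a suitable admissible interval.

For (a), take $[\tilde\lambda_i-d_i\omega_i,\tilde\lambda_i+d_i\omega_i]\cap[0,1]$ and use \eqref{eta}.

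For (b), let $c=d_i^2/(1-d_i^2)$ and $f(\lambda)=(\lambda-\tilde\lambda_i)^2-c\lambda(1-\lambda)$. Since $f(0)>0$, $f(1)>0$ and $f(\tilde\lambda_i)\le0$, we can write $f(\lambda)=(1+c)(\lambda-a)(\lambda-b)$ with $0<a\le\tilde\lambda_i\le b<1$. Then
\[
(\tilde\lambda_i-a)(b-\tilde\lambda_i)=\frac{c\,\omega_i^2}{1+c}=d_i^2\omega_i^2,
\]
so $[a,b]$ is admissible. Under the substitution $\lambda=\sigma^2/(1+\sigma^2)$, the condition $f(\lambda)\le0$ is the inequality in (b).

For (c) and (d), let $\psi_i=\min\{\tilde\varphi_i,\pi/2-\tilde\varphi_i\}$. Then
\begin{equation}\label{psi}
\psi_i\le\pi/4,\qquad \omega_i=\sin\psi_i\cos\psi_i\le\sin\psi_i .
\end{equation}
For $0\le\delta\le\psi_i$, put $s=\sin^2\delta$, $a=\sin^2(\tilde\varphi_i-\delta)$ and $b=\sin^2(\tilde\varphi_i+\delta)$. We have
\begin{equation}\label{prod}
\frac{(\tilde\lambda_i-a)(b-\tilde\lambda_i)}{\omega_i^2}
=\frac{s\,\sin(2\tilde\varphi_i-\delta)\sin(2\tilde\varphi_i+\delta)}{\omega_i^2}
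=4s-\frac{s^2}{\omega_i^2}.
\end{equation}

For (c), set $\kappa=2-\sqrt{4-d_i^2/\omega_i^2}\in[0,1)$ and $s=\kappa\omega_i^2=d_i^2/(4-\kappa)$. Then $\delta\le\psi_i$ by \eqref{psi}, and \eqref{prod} equals $\kappa(4-\kappa)\omega_i^2=d_i^2$. Thus $[a,b]$ is admissible.

For (d), consider
\begin{equation}\label{g}
g(\delta)=1-\frac{\cos^22\delta}{\cos^2\delta}=4s-\frac{s}{1-s},\qquad s=\sin^2\delta .
\end{equation}
This function increases from $0$ to $1$ on $[0,\pi/4]$. Choose $\delta\in[0,\pi/4]$ with $g(\delta)=d_i^2$, and take the image of $[\tilde\varphi_i-\delta,\tilde\varphi_i+\delta]\cap[0,\pi/2]$ under $\sin^2$. If $\delta\ge\psi_i$, this interval contains $0$ or $1$. Otherwise $\omega_i^2\ge s(1-s)$, so that \eqref{prod} is at least $g(\delta)=d_i^2$. In both cases the interval is admissible, and $\delta_i\le\delta$ gives (d).
\end{proof}

Statement (b) complements \eqref{hj}. If $\|E\|<1$, the $\ell$ approximations can always be matched with $\ell$ \emph{nontrivial} generalized singular values, and no case distinction on the sizes of the $\theta_i$ is needed.

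\begin{proof}[Proof of Theorem~\ref{thm:main} for the 2-norm]
Take $d_i=\rho$. Part (i) is (a). Part (ii) follows from (c), since the bound there decreases as $\omega_i$ increases. For (iii), we may assume that $\rho\le1$ by \eqref{sylv}. Statement (d) gives $\delta_i\le\pi/4$ and $g(\delta_i)\le\rho^2$. For $s\le1/2$ we have $3(1-s)^2\le3-4s$, and hence
\[
\tfrac34\sin^22\delta_i\le g(\delta_i)\le\rho^2 . \qedhere
\]
\end{proof}

\section{Bounds in the Frobenius norm}\label{sec:fro}

Summing the squares of the 2-norm bounds would lose a factor of up to $\ell$, so a different argument is required.

A nonnegative $n\times\ell$ matrix is \emph{doubly substochastic} if all its row sums and column sums are at most one. Every such matrix is a convex combination of $0$--$1$ matrices with at most one $1$ in each row and each column \cite{Mir}. We identify these $0$--$1$ matrices with \emph{partial matchings}, that is, injective maps from subsets of $\{1,\dots,\ell\}$ to $\{1,\dots,n\}$.

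\subsection{An exact representation of the residual norms}

\begin{lemma}\label{lem:ds}
For $0\le\kappa\le1$, define
\[
m_{ji}=\frac{(p_{ji}+q_{ji})^2-\kappa z_{ji}^2}{4-\kappa}.
\]
Then the matrix $(m_{ji})$ is doubly substochastic, and for every $i$,
\begin{equation}\label{rep}
\frac{\|X^Tr_i\|^2}{4-\kappa}=\sum_{j}m_{ji}\sin^2(\varphi_j-\tilde\varphi_i)+\kappa\omega_i^2\Big(1-\sum_jm_{ji}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\alpha_j^2+\beta_j^2=\tilde\alpha_i^2+\tilde\beta_i^2$, one of the nonnegative ratios $\alpha_j/\tilde\alpha_i$ and $\beta_j/\tilde\beta_i$ is at least one. Hence $|p_{ji}+q_{ji}|\ge|z_{ji}|$ and $m_{ji}\ge0$.

We have $(p_{ji}+q_{ji})^2=2p_{ji}^2+2q_{ji}^2-(p_{ji}-q_{ji})^2$, and the columns of $P$, $Q$ and $Z$ have unit length. Summing over $j$ and using \eqref{pq}, we obtain
\begin{equation}\label{col}
(4-\kappa)\Big(1-\sum_jm_{ji}\Big)=\sum_j(p_{ji}-q_{ji})^2=\frac1{\omega_i^2}\sum_jz_{ji}^2\sin^2(\varphi_j-\tilde\varphi_i).
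\end{equation}
In particular, the column sums are at most one.

For the row sums, \eqref{epq} shows that $(p_{ji}-q_{ji})^2\ge e_{ji}^2\ge\kappa e_{ji}^2$. Together with \eqref{pyth}, this gives
\begin{align*}
(4-\kappa)m_{ji}&\le2p_{ji}^2+2q_{ji}^2-\kappa(e_{ji}^2+z_{ji}^2)\\
&=(2-\kappa\alpha_j^2)p_{ji}^2+(2-\kappa\beta_j^2)q_{ji}^2 .
\end{align*}
The rows of $P$ and $Q$ have length at most one. Therefore the sum of the right-hand side over $i$ is at most $4-\kappa(\alpha_j^2+\beta_j^2)=4-\kappa$.

Finally, \eqref{epq} yields
\[
(4-\kappa)\sum_jm_{ji}\sin^2(\varphi_j-\tilde\varphi_i)=\sum_je_{ji}^2-\kappa\sum_jz_{ji}^2\sin^2(\varphi_j-\tilde\varphi_i).
\]
Eliminating the last sum by \eqref{col} proves \eqref{rep}.
\end{proof}

The right-hand side of \eqref{rep} is an average cost over partial matchings. A matched approximation costs its squared chordal error, and an unmatched one costs $\kappa\omega_i^2$. The next lemma shows that the unmatched approximations can be given partners without harming the others.

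\begin{lemma}\label{lem:complete}
For every partial matching $\pi_0$, there is a matching $\pi$ such that $\delta_i\le|\varphi_{\pi_0(i)}-\tilde\varphi_i|$ if $\pi_0(i)$ is defined, and $\delta_i\le\psi_i=\min\{\tilde\varphi_i,\pi/2-\tilde\varphi_i\}$ otherwise.
\end{lemma}

\begin{proof}
If $\pi_0(i)$ is defined, let $J_i$ be the closed interval with endpoints $\tilde\lambda_i$ and $\lambda_{\pi_0(i)}$. Otherwise, let $J_i=[0,\tilde\lambda_i]$ if $\tilde\varphi_i\le\pi/4$, and $J_i=[\tilde\lambda_i,1]$ if $\tilde\varphi_i>\pi/4$. We verify the hypothesis of Lemma~\ref{lem:hall}.

If $a>0$ and $b<1$, then $J_i\subset[a,b]$ forces $\pi_0(i)$ to be defined and $\lambda_{\pi_0(i)}\in[a,b]$. The required inequality follows because $\pi_0$ is injective. If $a=0$ or $b=1$, then $[a,b]$ is admissible for every $i$ with $J_i\subset[a,b]$, whatever the $d_i$ are. The inequality then follows from Theorem~\ref{thm:count}.
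\end{proof}

\subsection{Bounds for sums of squared errors}

\begin{theorem}\label{thm:fro}
Let \eqref{ritz} hold, let $0\le\kappa\le1$, and let $c_1,\dots,c_\ell\ge0$ be arbitrary weights. There is a matching with $\delta_i\le\psi_i$ for all $i$ and
\begin{equation}\label{weighted}
(4-\kappa)\sum_{i=1}^\ell c_i\min\{\sin^2\delta_i,\kappa\omega_i^2\}\le\sum_{i=1}^\ell c_i\|X^Tr_i\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Multiply \eqref{rep} by $c_i$, sum over $i$, and write $(m_{ji})$ as a convex combination of partial matchings. At least one of them, say $\pi_0$, satisfies
\[
\sum_{i\text{ matched}}c_i\sin^2(\varphi_{\pi_0(i)}-\tilde\varphi_i)+\sum_{i\text{ unmatched}}c_i\kappa\omega_i^2\le\frac1{4-\kappa}\sum_ic_i\|X^Tr_i\|^2 .
\]
Remove from $\pi_0$ all the pairs with $\sin^2(\varphi_{\pi_0(i)}-\tilde\varphi_i)>\kappa\omega_i^2$. This does not increase the left-hand side. By \eqref{psi}, the remaining pairs have angular errors at most $\psi_i$.

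Now apply Lemma~\ref{lem:complete}. The resulting matching has $\delta_i\le\psi_i$ for all $i$. For each $i$, the quantity $c_i\min\{\sin^2\delta_i,\kappa\omega_i^2\}$ is at most the corresponding term on the left-hand side above.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the Frobenius norm]
For (i), the matrix $(z_{ji}^2)$ is doubly substochastic with all column sums equal to one. It is therefore a convex combination of complete matchings. By \eqref{eta}, we have $\|E\|_F^2=\sum_{i,j}z_{ji}^2\,\eta(\theta_i,\sigma_j)^2$, and one of these matchings satisfies (i).

For (ii), let $\kappa_0=2-\sqrt{4-\rho^2/\omega^2}<1$ and take $\kappa\in(\kappa_0,1]$. Then $\rho^2<\kappa(4-\kappa)\omega^2$. Theorem~\ref{thm:fro} with $c_i=1$ gives a matching with
\[
\sum_i\min\{\sin^2\delta_i,\kappa\omega_i^2\}\le\frac{\rho^2}{4-\kappa}<\kappa\omega^2 .
\]
No term of the sum can equal $\kappa\omega_i^2\ge\kappa\omega^2$, so $\|\sin\Delta\|_F^2\le\rho^2/(4-\kappa)$. There are only finitely many matchings, and letting $\kappa\downarrow\kappa_0$ proves \eqref{exact}.

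For (iii), take $\kappa=1$ and $c_i=1$. Since $\delta_i\le\psi_i\le\pi/4$, we have $\sin2\delta_i\le\sin2\psi_i=2\omega_i$. Hence
\[
\tfrac14\sin^22\delta_i\le\min\{\sin^2\delta_i,\omega_i^2\},
\]
and \eqref{weighted} gives \eqref{sin2}.
\end{proof}

A limiting case of Theorem~\ref{thm:main} concerns the one-sided projection for the ordinary singular value decomposition. There Weyl's bound has the constant $1$, and the symmetric augmented matrix leads to $1/\sqrt2$; cf.\ \cite[Section 4]{HN}.

\begin{corollary}\label{cor:svd}
Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have the singular values $s_1,\dots,s_n$. Let $A\wt V=\wt U\Theta$, where $\wt U$ and $\wt V$ have $\ell$ orthonormal columns and $\Theta=\diag\{\theta_i\}$ is positive definite. Then, for each of the two norms, there is a matching with
\[
\big\|\diag\{s_{\pi(i)}-\theta_i\}\big\|_*\le\frac1{\sqrt3}\,\|A^T\wt U-\wt V\Theta\|_* ,
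\]
and the constant $1/\sqrt3$ is optimal.
\end{corollary}

\begin{proof}
Apply \eqref{sin2} to the pair $(A,\gamma I)$ with $\gamma>0$ and $\wt X=\wt V(\Theta^2+\gamma^2I)^{-1/2}$. Here $R=(A^T\wt U-\wt V\Theta)\wt S$ and $\|X\|\le1/\gamma$. The angles are $\arctan(s_j/\gamma)$ and $\arctan(\theta_i/\gamma)$. For each of the finitely many matchings, $\gamma\sin2\delta_i\to2|s_{\pi(i)}-\theta_i|$ as $\gamma\to\infty$, which proves the bound.

Equality holds for $A=\left[\begin{smallmatrix}1&\sqrt3\\0&0\end{smallmatrix}\right]$ and $\wt U=\wt V=[1,0]^T$. The singular values are $0$ and $2$, while $\theta_1=1$ and the residual norm is $\sqrt3$.
\end{proof}

\section{Sharpness and examples}\label{sec:sharp}

The extremal pairs are direct sums of $1\times1$ pairs and the following $2\times2$ pairs.

\begin{example}\label{ex:block}
Let $0<\tilde\lambda<1$, $0\le a\le\tilde\lambda\le b\le1$ and $0<\xi_1\le\xi$. Put $h=\sqrt{(\tilde\lambda-a)(b-\tilde\lambda)}$ and $\omega=\sqrt{\tilde\lambda(1-\tilde\lambda)}$, and define
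\[
H=\begin{bmatrix}\tilde\lambda&h\\h&a+b-\tilde\lambda\end{bmatrix},\qquad
T=\begin{bmatrix}1/\xi_1&0\\0&1/\xi\end{bmatrix},
\]
\[
A=H^{1/2}T,\qquad B=(I-H)^{1/2}T .
\]
The eigenvalues of $H$ are $a$ and $b$. Hence $\Lambda=\diag\{a,b\}$, and $X$ is $T^{-1}$ times an orthogonal matrix. Extraction from the span of $[1,0]^T$ gives $\tilde x=[\xi_1,0]^T$, $\tilde\alpha^2=\tilde\lambda$ and $r=[0,h/(\xi\omega)]^T$. Therefore
\begin{equation}\label{blockres}
\|X\|=\xi,\qquad\|\tilde x\|=\xi_1,\qquad\|X^Tr\|=\|X\|\|r\|=h/\omega .
\end{equation}
\end{example}

\begin{theorem}\label{thm:sharp}
Let $\ell\ge1$.
\begin{enumerate}
\item[(i)] For any $\tilde\lambda_i\in(0,1)$, $d_i\ge0$ and $[a,b]\subset[0,1]$, there are a regular pair and approximations satisfying \eqref{ritz} and \eqref{d} such that $[a,b]$ contains exactly $N(a,b)$ of the $\lambda_j$.
\item[(ii)] Let $\theta>0$, $\omega=\theta/(1+\theta^2)$, $0\le\rho<\sqrt3\,\omega$ and $0<\xi_1\le\xi$. There are a regular pair and approximations satisfying \eqref{ritz}, with
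\[
\theta_i=\theta,\qquad\|\tilde x_i\|=\xi_1,\qquad\|X\|=\xi,\qquad\|E\|_*=\|X\|\|R\|_*=\rho,
\]
for which the best matching gives equality in \eqref{exact}. The same is true of Theorem~\ref{thm:main}(i) for $0\le\rho\le\min\{\theta,1/\theta\}$.
\item[(iii)] The constant $2/\sqrt3$ in \eqref{sin2} cannot be decreased for either norm.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we form a direct sum with one block for each $i$. If $[a,b]$ is admissible for $i$, or does not contain $\tilde\lambda_i$, we use the $1\times1$ pair $(\tilde\alpha_i,\tilde\beta_i)$, whose residual is zero. Otherwise all three conditions in \eqref{adm} fail. We can then choose $0\le a'<a$ and $b<b'\le1$ with $(\tilde\lambda_i-a')(b'-\tilde\lambda_i)\le d_i^2\omega_i^2$, and we use Example~\ref{ex:block} with $a'$ and $b'$. The columns of $E$ are orthogonal and have lengths at most $d_i$, so \eqref{d} holds. Only the admissible indices contribute a $\lambda_j$ in $[a,b]$.

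For (ii) and (iii), let $\tilde\varphi=\arctan\theta$ and $\tilde\lambda=\sin^2\tilde\varphi$. Take the direct sum of Example~\ref{ex:block} and $\ell-1$ copies of the $1\times1$ pair $(\sin\tilde\varphi/\xi_1,\cos\tilde\varphi/\xi_1)$. The $\lambda_j$ are $a$, $b$ and $\ell-1$ copies of $\tilde\lambda$. Every matching uses $a$ or $b$, and some matching has only one nonzero error. Also, $R$ has at most one nonzero column, so \eqref{blockres} applies in both norms.

To attain \eqref{exact}, let $\sin\delta$ be its right-hand side, and set $a=\sin^2(\tilde\varphi-\delta)$ and $b=\sin^2(\tilde\varphi+\delta)$. As in the proof of Theorem~\ref{thm:two}(c), relation \eqref{prod} gives $h/\omega=\rho$. Both $a$ and $b$ have the angular error $\delta$. To attain Theorem~\ref{thm:main}(i), set $a=\tilde\lambda-\rho\omega$ and $b=\tilde\lambda+\rho\omega$. These lie in $[0,1]$ when $\rho\le\min\{\theta,1/\theta\}$.

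For (iii), take $\tilde\varphi=\delta\in(0,\pi/4]$, $a=0$ and $b=\sin^22\delta$. Both $a$ and $b$ have the angular error $\delta$, and \eqref{prod} and \eqref{g} give $\rho^2=g(\delta)$. With $s=\sin^2\delta$,
\[
\frac{\sin^22\delta}{\rho^2}=\frac{4(1-s)^2}{3-4s}\longrightarrow\frac43\qquad\text{as }\delta\to0 . \qedhere
\]
\end{proof}

The last family also gives equality in Theorem~\ref{thm:two}(d) for every $d_i=\rho\in(0,1]$. Likewise, Example~\ref{ex:block} with the two roots of $f$ gives equality in Theorem~\ref{thm:two}(b).

Combining Theorem~\ref{thm:sharp}(i) with Theorem~\ref{thm:count} and Lemma~\ref{lem:hall}, we obtain a complete description of what the data $\theta_i$ and $d_i$ can certify.

\begin{corollary}\label{cor:iff}
Fix $\tilde\lambda_i\in(0,1)$, $d_i\ge0$ and nonempty closed intervals $J_i\subset[0,1]$, $i=1,\dots,\ell$. A matching with $\lambda_{\pi(i)}\in J_i$ for all $i$ exists for all regular pairs and approximations satisfying \eqref{ritz} and \eqref{d} with these data if and only if
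\[
\#\{i:J_i\subset[a,b]\}\le N(a,b)\qquad\text{for every }[a,b]\subset[0,1].
\]
\end{corollary}

Unlike \eqref{classical}, bound \eqref{sin2} does not extend to all unitarily invariant norms.

\begin{example}\label{ex:nuclear}
Let $A=\diag\{0,1/\sqrt2,1\}$ and $B=\diag\{1,1/\sqrt2,0\}$, so that the $\varphi_j$ are $0$, $\pi/4$ and $\pi/2$. Extract from the orthogonal complement of $[1,\sqrt2,1]^T$. The $\tilde\lambda_i$ are the roots of
\[
\frac1{0-t}+\frac2{1/2-t}+\frac1{1-t}=0,
\]
namely $\sin^2(\pi/8)$ and $\sin^2(3\pi/8)$. By \eqref{sylv}, $E$ has rank at most one and nuclear norm at most one. Every matching with all $\delta_i\le\pi/4$ has $\delta_1=\delta_2=\pi/8$. The nuclear norm of $\sin2\Delta$ is then $\sqrt2>2/\sqrt3$.
\end{example}

\section{Conclusions}\label{sec:con}

We have extended the residual bound of Huang and Jia from one approximate generalized singular value to any number of them from one standard extraction, with multiplicities respected and without gap assumptions. In the 2-norm and the Frobenius norm, the worst chordal error is determined exactly when $\rho<\sqrt3\,\omega$, and the $\sin2\Delta$ bound with the optimal constant $2/\sqrt3$ holds for all residuals. Theorem~\ref{thm:sharp} shows that, in the stated ranges, knowledge of $\|X\|$ and the $\|\tilde x_i\|$ cannot improve the attained bounds.

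We have not shown that one matching serves both norms, and we have not treated the Schatten norms between them. By Example~\ref{ex:nuclear}, the nuclear norm requires a larger constant, which remains to be determined.

\end{document}
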